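# The Optimal Rate of Decomposition Schemes for Quasi-Convex-Concave Functions with Quadratic Model Error

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A one-sided decomposition scheme for $\varphi: X\times Y\to\mathbb R$ minimizes $M(x):=\max_{y\in Y}\varphi(x,y)$ by means of the partial functions $\varphi(\cdot,\eta)$, where the points $\eta$ come from master programs. Oettli [9], building on Auslender [1], proved the convergence of such schemes for quasi-convex-concave $\varphi$. His estimate of the rate [9, Theorem 3] assumes that the maximizer $\eta(\xi)$ of $\varphi(\xi,\cdot)$ is unique and that

$$v\|x-\xi\|^2\le M(x)-\varphi(x,\eta(\xi))\le V\|x-\xi\|^2. \tag{1}$$

After scaling, the error then contracts by the factor $1-1/\kappa$ per iteration, where $\kappa:=V/v$; see also [11]. For this estimate, however, he leaves the quasiconvex setting and requires $\varphi(\cdot,y)$ to be convex. In that case Nesterov's acceleration [8] applies, and $O(\kappa^{1/2})$ iterations halve the error [6, 13]. This matches the classical lower bound for first-order methods [7].

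We determine the best rate when (1) holds on a compact convex set $X$ in Euclidean space and $\varphi(\cdot,y)$ is only quasiconvex. For large $\kappa$ and small $\varepsilon$, the number of iterations needed to reduce a given bound on the error by the factor $\varepsilon$, uniformly in the dimension, is of exact order

$$\kappa^{3/4}\ln(1/\varepsilon).$$

The lower bound (Theorem 1) holds for all deterministic schemes that know $\varphi$ only through the functions $\varphi(\cdot,\eta(\xi))$, with $\xi$ in the affine hull of the points generated so far. Regularization and storage are unrestricted. The example that defeats $n$ iterations has $\dim X=2n+2$ and an infinite-dimensional $Y$, as [9] permits. The upper bound (Theorem 2) is attained by a scheme with convex subprograms which is given $v$, $V$ and the initial error bound. Thus Oettli's rate can be improved even without convexity, but the rate of the convex case is out of reach.

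Linear rates are known for Polyak's strongly quasiconvex functions [10, 4], and accelerated rates for quasar-convex functions [5]. Under (1) the function $M$ need not belong to either class, since it may have stationary points that are not minima.

We borrow the adaptive choice of a basis from Nemirovski and Yudin [7], and an implicitly defined mean from utility theory [3]. The elementary step of our scheme is that of Lan's accelerated level method [6], with projections from a fixed point as in [2].

Recall that $\varphi$ is quasi-convex-concave iff all sets $\{x\mid\varphi(x,y)\le\alpha\}$ and $\{y\mid\varphi(x,y)\ge\alpha\}$ are convex. We write $t_+:=\max\{t,0\}$. All constants in $O(\cdot)$ are absolute, and we do not try to make them small.

## 2. Preliminaries

We assume throughout:

**(H1)** $X\subset\mathbb R^d$ and $Y$, a subset of a normed linear space, are nonempty, compact and convex. The function $\varphi$ is continuous and quasi-convex-concave. For each $\xi\in X$ the function $\varphi(\xi,\cdot)$ has a unique maximizer $\eta(\xi)$.

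**(H2)** For given $0<v\le V$, inequality (1) holds for all $x,\xi\in X$, with the Euclidean norm.

These are the hypotheses of [9, Theorem 3] for compact $X$, with convexity removed and the level set $Q$ used there taken to be $X$. By Sion's theorem [12] there is a saddle point $(\xi^*,\eta^*)$, and $\xi^*$ minimizes $M$. We put $M^*:=M(\xi^*)$ and $\ell_\xi:=\varphi(\cdot,\eta(\xi))$. As in [9], the error of a point $x$ is $M(x)-M^*$.

**Lemma 1.** For $a,b\in X$ and $0\le\beta\le1$,

$$M\big(\tfrac12(a+b)\big)\le\max\{M(a),M(b)\}-\tfrac v4\|a-b\|^2, \tag{2}$$

$$M\big((1-\beta)a+\beta\xi^*\big)\le M(a)-v\beta^2\|a-\xi^*\|^2. \tag{3}$$

**Proof.** For $z=(1-\beta)a+\beta b$ we have $M(z)=\ell_z(z)\le\max\{\ell_z(a),\ell_z(b)\}$. Hence by (1)

$$M(z)\le\max\{M(a)-v\beta^2\|a-b\|^2,\ M(b)-v(1-\beta)^2\|a-b\|^2\}.$$

This contains (2). If $b=\xi^*\ne a$ and $\beta<1$, the second term is below $M^*$, so the first term bounds $M(z)$. The case $\beta=1$ follows by continuity. q.e.d.

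**Schemes.** A scheme is given $X$, $v$, $V$, a point $x^0\in X$ and a number $W\ge M(x^0)-M^*$. In iteration $n=1,2,\dots$ it receives all the functions $\ell_\xi:X\to\mathbb R$ with

$$\xi\in\Xi^n:=X\cap\operatorname{aff}\{x^0,\dots,x^{n-1}\}.$$

It then selects $x^n\in X$ by an arbitrary deterministic rule.

Since $M(\xi)=\ell_\xi(\xi)$, a scheme can minimize $M$ over any compact convex subset of $\Xi^n$. This solves the master program on the product of that subset with $Y$. The scheme can then solve the subprogram $\min_x(\ell_{\xi^n}(x)+F(x,\xi^n))$ for any regularizing function $F$. In particular the method of [9, Theorem 3], which takes $F(x,\xi)=\|x-\xi\|^2$, is a scheme.

**Example.** That method may fail altogether under (H1), (H2). Let $X=Y=[0,1]$ and

$$\varphi(x,y):=-\tfrac14\big(w^2+(w-y)^2\big),\qquad w:=\max\{x,y/2\}.$$

This function is nonincreasing in $x$. In $y$ it increases up to $y=x$ and decreases afterwards. So $\eta(\xi)=\xi$ and $M(x)=-x^2/4$, and (1) holds with $v=1/8$, $V=1/4$. Since $\ell_0(x)+x^2=x^2/2$, the method started at $0$ stays at $0$, where $M$ is maximal. The convergence theorem in [9] excludes this through its condition (18).

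## 3. A lower bound

Fix a real number $m\ge2$ and an integer $J\ge1$, and put

$$\sigma:=m^{-3},\qquad h:=m^{-1/2},\qquad T:=10^5+1,\qquad \delta_j:=(1-\sigma)^{(j-1)/2}.$$

Let $e_1',e_1,\dots,e_J',e_J$ be an orthonormal basis of $\mathbb R^d$, $d=2J$. Let $E_j$ be the span of the basis vectors listed before $e_j$, and let $P_j$ be the orthogonal projection onto $E_j$. Put

$$p_j:=\sum_{i<j}\delta_ie_i,\qquad \hat x:=p_{J+1},\qquad X:=\{x\mid\|x\|^2\le m^3\}.$$

For $j<k\le J+1$ we have $\|p_k-p_j\|^2=m^3(\delta_j^2-\delta_k^2)$. In particular $\hat x\in X$.

We construct a function $M=\max_jf_j$ whose pieces a scheme can discover only one at a time. The saddle function is built afterwards.

**The pieces.** For $w\in\mathbb R^d$ and $j\le J$ define

$$b(w):=h\,(1-\|w\|^2/m^2)_+,$$

$$A_j(w):=\tfrac32h+\sigma\|w\|^2-12\langle e_j,w\rangle+6h\,(\|w\|/m-1)_+-b(w).$$

Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$, and let $\Lambda_j(w)$ be the unique solution $\Lambda$ of

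$$\Lambda+b(w)\,\pi(m\Lambda)=A_j(w). \tag{4}$$

Thus $\Lambda_j=A_j$ where $A_j\le0$, and $0<\Lambda_j\le A_j$ where $A_j>0$. Moreover

$$\Lambda_j=\frac{A_j}{1+mb}\qquad\text{where }0\le A_j\le b+1/m. \tag{5}$$

With $u:=\langle e_j,w\rangle$, the inequalities $12|u|\le1+36u^2$ and $(z-1)_+\le z^2/4$ give

$$-12|u|\le\Lambda_j(w)\le3+3\|w\|^2/m^2+36u^2. \tag{6}$$

Finally put

$$\Gamma_j(w):=400\|P_jw\|^2/m^2+\sigma\|w\|^2-3,\qquad G_j:=\max\{\Lambda_j,\Gamma_j\},$$

$$\Theta(t):=t-Tm\,(-1-t)_+,\qquad f_j(x):=\delta_j^2\Big(Tm+\Theta\Big(G_j\Big(\frac{x-p_j}{\delta_j}\Big)\Big)\Big).$$

By (5), $\Lambda_j$ is almost constant on a lens of radius of order $m$ and thickness of order $h$. The term $\Gamma_j$ penalizes points of $E_j$ far from this lens. The transformation $\Theta$ makes $f_j$ drop steeply before $\hat x$ is reached.

Call $f:\mathbb R^d\to\mathbb R$ *supported* iff for every $z$ there is a unit vector $g$ such that

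$$f(x)\ge f(z)+\sigma\|x-z\|^2\qquad\text{whenever }\langle g,x-z\rangle\ge0. \tag{7}$$

**Lemma 2.** Each $f_j$ is supported, and is Lipschitz on bounded sets.

**Proof.** The Lipschitz property is clear, since the solution of (4) is 1-Lipschitz in each of $A_j$ and $b$.

The class of supported functions contains $\Gamma_j$, by strong convexity. It is closed under finite maxima, addition of constants, and the substitution $f\mapsto\delta^2f((\cdot-p)/\delta)$. It is also closed under composition with $\Theta$, whose slopes are at least 1. So it suffices to treat $\Lambda_j$.

For $0\le s\le2$ the function $6(t-1)_+-(1+s)(1-t^2)_+$ is convex and nondecreasing on $t\ge0$. Hence $A_j-sb-\sigma\|\cdot\|^2$ is convex.

Fix $z$, and put $s:=\pi(m\Lambda_j(z))$ and $\psi:=A_j-sb$, so that $\psi(z)=\Lambda_j(z)$. We claim that there is a vector $g$ such that for all $w$, with $r:=\|w-z\|$,

$$\psi(w)\ge\psi(z)+\langle g,w-z\rangle+\sigma r^2+b(w)\min\{1,r^2/m^2\}. \tag{8}$$

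If $\|z\|\ge m$, then $b(z)=0$, and any subgradient of $\psi-b$ at $z$ will do. If $\|z\|<m$, take $g:=\nabla\psi(z)$. For $\|w\|>m$ we have $b(w)=0$, and (8) follows from the convexity of $\psi-\sigma\|\cdot\|^2$. On the ball $\|w\|\le m$ the function $\psi$ is quadratic, with leading term $(\sigma+(1+s)h/m^2)\|w\|^2$. Since $b\le h$, (8) holds there too.

Now let $\langle g,w-z\rangle\ge0$, and put $\Lambda:=\Lambda_j(z)+\sigma r^2$. Then $\pi(m\Lambda)\le s+\min\{1,r^2/m^2\}$. So (8) yields $A_j(w)\ge\Lambda+b(w)\pi(m\Lambda)$, and (4) gives $\Lambda_j(w)\ge\Lambda$. We normalize $g$, or replace it by any unit vector if $g=0$. q.e.d.

**Lemma 3.**

a) $f_j(\hat x)\le0$, and $f_j\ge Tm\delta_j^2$ on $E_j$. Moreover $f_1(0)\le Tm+1$, and $f_1\ge-Tm-3$ everywhere.

b) For $j<k\le J$ and all $x\in\mathbb R^d$,

$$f_k(x)\le f_j(x)-m^{-2}\delta_j^2+37\,Tm\operatorname{dist}(x,E_j)^2. \tag{9}$$

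**Proof.** a) The vector $w=(\hat x-p_j)/\delta_j$ satisfies $P_jw=0$, $\langle e_j,w\rangle=1$ and $\|w\|^2\le m^3$. Hence $\Gamma_j(w)\le-2$ and $A_j(w)\le\frac32+1-12+6<-2$. Since $\Theta(-2)<-Tm$, we get $f_j(\hat x)\le0$.

For $x\in E_j$ the vector $w=(x-p_j)/\delta_j$ is orthogonal to $e_j$. Hence $A_j(w)\ge h/2$ and $G_j(w)>0$. The last two assertions follow from $0<G_1(0)\le1$ and $G_1\ge-3$.

b) Put

$$w:=\frac{x-p_j}{\delta_j},\qquad w':=\frac{x-p_k}{\delta_k},\qquad \lambda:=\frac{\delta_k}{\delta_j},\qquad \tau:=1-\lambda^2\ge\sigma,$$

$$s:=\|P_jw\|,\qquad t:=\operatorname{dist}(x,E_j)/\delta_j,\qquad \Delta:=m(\tau+t^2).$$

The vector $p_k-p_j$ is orthogonal to $E_j$ and to $e_k$. Therefore

$$\lambda^2\|w'\|^2\le s^2+2t^2+2m^3\tau,\qquad |\langle e_j,w\rangle|\le t,\qquad \lambda|\langle e_k,w'\rangle|\le t. \tag{10}$$

We show that

$$\lambda^2G_k(w')\le G_j(w)+10^5\Delta. \tag{11}$$

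From (10) and (6) we obtain

$$\lambda^2\Gamma_k(w')\le\Gamma_j(w)+805\Delta,\qquad \lambda^2\Lambda_k(w')\le3+3s^2/m^2+42\Delta. \tag{12}$$

It remains to compare $\lambda^2\Lambda_k(w')$ with $G_j(w)$.

*Case 1: $s\ge m/8$.* Then $\Gamma_j(w)\ge3+3s^2/m^2$, and (12) suffices.

*Case 2: $s<m/8$ and $\Delta\ge10^{-4}$.* By (6), $\Lambda_j(w)\ge-1-36t^2$. Hence

$$\lambda^2\Lambda_k(w')-\Lambda_j(w)\le5+78\Delta\le10^5\Delta.$$

*Case 3: $s<m/8$ and $\Delta<10^{-4}$.* Then $t<h/100$ and $\lambda^2>0.99$. By (10), both pairs $(\langle e_j,w\rangle,\|w\|^2)$ and $(\langle e_k,w'\rangle,\|w'\|^2)$ lie in the rectangle

$$\{(u,q)\mid |u|\le h/48,\ 0\le q\le m^2/16\}.$$

On this rectangle

$$b=h(1-q/m^2)\ge\tfrac{15}{16}h,\qquad A=\tfrac32h+\sigma q-12u-b\in[0,\,b+1/m].$$

So by (5), $\Lambda_j(w)$ and $\Lambda_k(w')$ are values of the same function $\Psi(u,q):=A/(1+mb)\in[0,1/m]$. Since $1+mb\ge15/(16h)$,

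$$|\partial_u\Psi|\le13h,\qquad 0\le\partial_q\Psi=\frac{\sigma+(1+m\Psi)h/m^2}{1+mb}\le4\sigma.$$

The two values of $u$ differ by at most $3t$, and $2ht\le m^{-2}+mt^2\le\Delta$. Also

$$\|w'\|^2-\|w\|^2\le\tau\|w'\|^2+2t^2+2m^3\tau\le3m^2\Delta.$$

Thus $\lambda^2\Lambda_k(w')\le\Lambda_k(w')\le\Lambda_j(w)+32\Delta$. This completes the proof of (11).

Finally, $\Theta(G_k(w'))\le G_k(w')$. By (6) we have $(-1-G_j(w))_+\le(12t-1)_+\le36t^2$, so $\Theta(G_j(w))\ge G_j(w)-36Tmt^2$. Together with (11) this gives

$$\delta_j^{-2}\big(f_k(x)-f_j(x)\big)\le-Tm\tau+10^5\Delta+36Tmt^2\le-m\tau+37Tmt^2.$$

Since $m\tau\ge m^{-2}$, (9) follows. q.e.d.

**The saddle function.** Let $Y$ be the set of Borel probability measures on $X$. We give the signed measures the norm

$$\|y\|:=\sup\Big\{\int f\,dy\ \Big|\ |f|\le1,\ f\text{ is 1-Lipschitz}\Big\}.$$

On $Y$ this norm induces weak convergence, so $Y$ is compact and convex.

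**Lemma 4.** For every choice of the basis there is a function $\varphi$ on $X\times Y$ that satisfies (H1) and (H2) with

$$M=\max_jf_j,\qquad v=\sigma/4,\qquad V=75\,Tm.$$

For $\xi\in X\cap E_j$, the function $\ell_\xi$ depends on the basis only through $e_1',e_1,\dots,e_j',e_j$.

**Proof.** In this proof $M$ denotes $\max_jf_j$ until we have identified it with $\max_y\varphi(\cdot,y)$. A change of basis composes all $f_j$ with one orthogonal map, which preserves $X$. So the constants $L_0$, $B$, $r_0$ below can be chosen independently of the basis.

Let $S_j$ be the set of pairs $(z,g)$, with $z\in X$ and $\|g\|=1$, that satisfy (7) for $f_j$. This set is compact, and by Lemma 2 every $z\in X$ occurs in it.

Let $L_0$ be a Lipschitz constant of all $f_j$ on $3X$. Define an increasing homeomorphism $\chi$ of $\mathbb R$ by

$$\chi(t):=\sigma t^2/2\quad(t\ge0),\qquad \chi(t):=(L_0+2\sigma m^{3/2})\,t\quad(t\le0).$$

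Then

$$f_j(x)\ge f_j(z)+\chi(\langle g,x-z\rangle)+\tfrac\sigma2\|x-z\|^2\qquad\forall x\in X,\ (z,g)\in S_j. \tag{13}$$

Indeed, let $t:=\langle g,x-z\rangle$. For $t\ge0$, (13) follows from (7). For $t<0$, apply (7) to $x-tg\in3X$, and use $\|x-tg-z\|^2=\|x-z\|^2-t^2$ and $|t|\le2m^{3/2}$.

Choose $B>\max_XM-\min_Xf_1+2$, and choose $r_0>0$ with $74\,Tm\,r_0^2\le m^{-2}\delta_J^2$. Put

$$\pi_1:=0,\qquad \pi_j(\xi):=B\big(1-\operatorname{dist}(\xi,E_{j-1})/r_0\big)_+\quad(j\ge2),$$

$$\gamma_j(z,\xi):=f_j(z)-\tfrac\sigma2\|z-\xi\|^2-\pi_j(\xi),$$

$$\ell(x,\xi):=\max_j\ \max_{(z,g)\in S_j}\big\{\gamma_j(z,\xi)+\chi(\langle g,x-z\rangle)\big\}.$$

By (13) and $\|x-z\|^2+\|z-\xi\|^2\ge\frac12\|x-\xi\|^2$,

$$\ell(x,\xi)\le M(x)-\tfrac\sigma4\|x-\xi\|^2. \tag{14}$$

Choosing $z=x$ gives, for every $i$,

$$\ell(x,\xi)\ge f_i(x)-\tfrac\sigma2\|x-\xi\|^2-\pi_i(\xi). \tag{15}$$

Given $\xi$, let $j$ be the least index with $\operatorname{dist}(\xi,E_j)<r_0$, or $j:=J$ if there is none. Then $\pi_i(\xi)=0$ for $i\le j$. For $k>j$, (9) and the choice of $r_0$ give $f_k(x)\le f_j(x)+74Tm\|x-\xi\|^2$. Hence (15) implies

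$$\ell(x,\xi)\ge M(x)-75\,Tm\|x-\xi\|^2. \tag{16}$$

If $\xi\in E_j$, then $\pi_k(\xi)=B$ for all $k>j$. By (13) the terms of $\ell$ with these indices are at most $M(x)-B<f_1(x)-2$. By (15) with $i=1$ they never attain the maximum. So $\ell(\cdot,\xi)$ is determined by $e_1',\dots,e_j$.

Now put

$$\Phi(x,\xi,t):=\max_j\ \max_{(z,g)\in S_j}\big\{\langle g,x-z\rangle-\chi^{-1}(t-\gamma_j(z,\xi))\big\}.$$

This function is continuous, convex in $x$, and strictly decreasing in $t$. It vanishes exactly at $t=\ell(x,\xi)$. Define $\varphi(x,y)$ as the unique $t$ with

$$\int_X\Phi(x,\xi,t)\,y(d\xi)=0.$$

The inequality $\varphi(x,y)\le t$ holds iff this integral is $\le0$, and $\varphi(x,y)\ge t$ holds iff it is $\ge0$. The integral is continuous in $(x,y)$, convex in $x$ and affine in $y$. Hence $\varphi$ is continuous and quasi-convex-concave.

By (14) and (16), $\Phi(x,\xi,M(x))$ is zero for $\xi=x$ and negative otherwise. So $\max_y\varphi(x,y)=M(x)$, and the only maximizer is the unit mass at $x$. Consequently $\ell_\xi=\ell(\cdot,\xi)$, and (14), (16) give (H2). q.e.d.

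**Theorem 1.** There are absolute constants $\kappa_0$ and $C_1$ with the following property. Let $\kappa=V/v\ge\kappa_0$ and $n\ge0$. Then there are a ball $X\subset\mathbb R^{2n+2}$ with center $x^0$ and a number $W>0$ such that, for every scheme in the sense of Section 2, some problem satisfying (H1), (H2) and $M(x^0)-M^*\le W$ has

$$M(\xi)-M^*\ge\tfrac14\big(1-C_1\kappa^{-3/4}\big)^n\,W\qquad\forall\xi\in\Xi^{n+1}.$$

**Proof.** Put $\kappa_0:=4800\,T$ and $C_1:=(300\,T)^{3/4}$. Define $m\ge2$ by $\kappa=300\,Tm^4$, so that $\sigma=C_1\kappa^{-3/4}$. Since $\varphi$ and $W$ may be multiplied by a positive constant, we may assume that $v,V$ are as in Lemma 4. Take $J:=n+1$, $x^0:=0$ and $W:=4Tm$.

For every basis, (9) gives $M(0)=f_1(0)$. So Lemma 3 a) yields $M(0)-M^*\le2Tm+4\le W$ and $M^*\le M(\hat x)\le0$.

We choose the basis while the scheme runs, starting with an arbitrary $e_1'$. Suppose that $E_j$ is fixed, $j\le n$, and $x^0,\dots,x^{j-1}\in E_j$. Choose any unit vector $e_j\perp E_j$. By Lemma 4, the functions $\ell_\xi$ with $\xi\in\Xi^j$ do not depend on how the basis is completed. Hence neither does $x^j$. Choose $e_{j+1}'$ so that $x^j\in E_{j+1}$.

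At the end, complete the basis by $e_J$. Then $\Xi^{n+1}\subset E_J$, and on this set

$$M\ge f_J\ge Tm\delta_J^2=\tfrac14(1-\sigma)^nW.\qquad\text{q.e.d.}$$

## 4. A matching decomposition method

The method inspects one function $\ell_\xi$ per iteration, so we count these functions. It proceeds in *phases*. At the start of a phase we have a point $p$ and an interval that contains both $M^*$ and $M(p)$. The first phase starts with $x^0$ and $[M(x^0)-W,\,M(x^0)]$.

By an affine change of $\varphi$ and a rescaling of the norm, we assume that the interval is $[0,4]$, that $V=1$, and that $v=1/\kappa$. By (3), $\|p-\xi^*\|\le2\sqrt\kappa$. The phase searches for a point with $M\le3$. We shall show that it finds one within $O(\kappa^{3/4})$ iterations, provided that

$$M^*\le1. \tag{17}$$

If the phase has not succeeded within this bound, we stop it and conclude that $M^*>1$. In either case the interval shrinks by the factor $3/4$. From now on we assume (17).

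**Cycles.** A phase consists of cycles. A cycle starts with a triple $(p,\mu,R)$ such that

$$M(p)\le\mu,\qquad \|p-\xi^*\|\le R. \tag{18}$$

The first triple is $(p,4,2\sqrt\kappa)$. The cycle maintains a closed convex set $D$, initially $\{z\in X\mid\|z-p\|\le R\}$. The *center* $c$ is the projection of $p$ onto $D$. Thus

$$\|z-p\|^2\ge\|c-p\|^2+\|z-c\|^2\qquad\forall z\in D. \tag{19}$$

A subprogram, called a *cut*, intersects $D$ with a closed convex set and computes the new center $c^+$. If $D$ becomes empty, the cycle ends and the next one starts with $(p,\mu,R/2)$.

The cycle opens as follows. As long as $\|c-p\|^2<\sqrt\kappa$, cut with $\{z\mid\ell_c(z)\le1\}$. By (17) these cuts keep $\xi^*$. If $\|c^+-c\|^2\le2$, then $M(c^+)\le3$ by (1), and the phase has succeeded. By (19) the opening takes at most $1+\sqrt\kappa$ iterations. If the phase has not succeeded, a stage begins.

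**Stages.** At the beginning of a stage put

$$\hat c:=c,\qquad \rho:=\|\hat c-p\|,\qquad \gamma:=\frac1{32},\qquad s:=\frac{R}{8\rho\sqrt\kappa},\qquad e:=0.$$

As soon as a cut produces $\|c-p\|^2>(1+\gamma^2)\rho^2$, the stage is abandoned, and a new stage begins with the current $D$. Until then, by (19),

$$\|c-\hat c\|\le\gamma\rho,\qquad \sum\|c^+-c\|^2\le\gamma^2\rho^2, \tag{20}$$

where the sum runs over the cuts of the stage.

The number $e$ accumulates errors and never decreases. We say that $x$ has *gain* $g$ iff $M(x)\le\mu-g+e$. A stage uses two procedures.

*Transport* $\mathcal T(z,a,g,\beta,\omega)$. Put $\theta:=\min\{1,s/\beta\}$ and $x:=z$. Repeat the following $\lceil\theta^{-1}\ln(1/\omega)\rceil$ times, and then return $x$:

1. Put $\xi:=(1-\theta)x+\theta\big((1-\beta)a+\beta c\big)$.
2. Cut with $\{u\in X\mid\ell_\xi((1-\beta)a+\beta u)\le\mu-g+e\}$.
3. Put $x:=\xi+\theta\beta(c^+-c)$ and $e:=e+\theta^2\beta^2\|c^+-c\|^2$.

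If $z$ has gain $g$, then so has every $x$. Indeed, the new $x$ is a convex combination of the old $x$ and $(1-\beta)a+\beta c^+$. At both of these points $\ell_\xi\le\mu-g+e$. By quasiconvexity the same holds at the new $x$. By (1), $M$ exceeds $\ell_\xi$ there by at most the amount added to $e$.

*Doubling* $\mathcal D_k(a,b,g)$. Put

$$g_k:=2^k\frac{\gamma^2\rho^2}{16\kappa},\qquad \beta_k:=2^{k/2}\frac{\gamma\rho}R,\qquad \omega_k:=2^{-k-3}.$$

The procedure $\mathcal D_0(a,b,g)$ returns $\frac12(a+b)$. The procedure $\mathcal D_{k+1}(a,b,g)$ computes in turn

$$z:=\mathcal D_k(a,b,g),\qquad a':=\mathcal T(z,a,g+g_k,\beta_k,\omega_k),\qquad b':=\mathcal T(z,b,g+g_k,\beta_k,\omega_k),$$

and returns $\mathcal D_k(a',b',g+g_k)$. The midpoint step turns distance into gain, by (2). The transports restore the distance while keeping the gain.

Let $L\ge0$ be the largest integer with $2^L\rho^2\le R^2$. The stage computes

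$$b:=\mathcal T\big(p,p,0,\tfrac18,\tfrac12\big),\qquad p':=\mathcal D_L(p,b,0).$$

If this is completed, the cycle ends. The next one starts with

$$\Big(p',\ \ \mu-2^{-16}R^2/\kappa,\ \ \big(R^2-\rho^2/64\big)^{1/2}\Big). \tag{21}$$

**Lemma 5.** Under (17), every cycle starts with a triple satisfying (18), and every stage takes $O(\sqrt\kappa)$ iterations.

**Proof.** Consider a stage of a cycle whose initial triple satisfies (18).

*Weights.* Every point constructed in the stage has the form $(1-\alpha)p+\alpha\bar c$, where $\bar c$ is a convex combination of centers of the stage. We call $\alpha$ its weight, and weights combine affinely. The result of $\mathcal T(z,a,g,\beta,\omega)$ has weight

$$\omega'\alpha_z+(1-\omega')\big((1-\beta)\alpha_a+\beta\big), \tag{22}$$

where $\omega'\le\omega$ depends only on $\theta$ and $\omega$. So the initial pair $(p,b)$ has weights $0$ and $\alpha_b\in[\frac1{16},\frac18]$. Note that

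$$\sum_{k<L}\omega_k\le\tfrac14,\qquad \sum_{k<L}\beta_k\le(\sqrt2+1)\gamma.$$

By induction from (22), the weights arising in $\mathcal D_k(a,b,g)$ exceed $\max\{\alpha_a,\alpha_b\}$ by at most $B_k$, where

$$B_0:=0,\qquad B_{k+1}:=(1+\omega_k)B_k+\beta_k.$$

We have $B_L\le\exp(\frac14)(\sqrt2+1)\gamma<\frac18$. Hence all weights are at most $\frac14$, and all constructed points lie within $R/4$ of $p$.

Also by (22), passing from $(a,b)$ to $(a',b')$ multiplies the difference of the weights by at least $(1-\omega_k)(1-\beta_k)$. On the way from the initial pair to any call of $\mathcal D_0$, each $k$ contributes at most one such factor. The product of these factors is at least $\frac12$. So in every call of $\mathcal D_0$ the weights differ by at least $\gamma$, and (20) gives

$$\|a-b\|\ge\gamma\rho-(\alpha_a+\alpha_b)\gamma\rho\ge\gamma\rho/2. \tag{23}$$

In particular $p'$, being the result of such a call, has weight at least $\gamma/2=1/64$.

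*Gains.* In every call $\mathcal D_k(a,b,g)$ the points $a,b$ have gain $g$, and the result has gain $g+g_k$. For $k=0$ the assertion about the result follows from (2) and (23). The rest follows by induction, since transports preserve gain and $g_{k+1}=2g_k$. Furthermore, by (20) and the choice of $L$,

$$e\le s^2\gamma^2\rho^2=\frac{\gamma^2R^2}{64\kappa},\qquad g_L\ge\frac{\gamma^2R^2}{32\kappa}.$$

Hence a completed stage yields $M(p')\le\mu-2^{-16}R^2/\kappa$.

*Distances.* Suppose first that $\|p-\xi^*\|\ge R/2$. We show that no cut removes $\xi^*$. For the first transport of a stage this follows from (3) and $\ell_\xi\le M$. In any other transport $\mathcal T(z,a,g+g_k,\beta_k,\omega_k)$, the point $a$ has gain $g$ and satisfies $\|a-\xi^*\|\ge R/4$. So (3) gives

$$M\big((1-\beta_k)a+\beta_k\xi^*\big)\le M(a)-\frac{\beta_k^2R^2}{16\kappa}\le\mu-(g+g_k)+e,$$

as required. Thus $D$ never becomes empty. By (19), every center of the stage satisfies $\|c-\xi^*\|^2\le R^2-\rho^2$. By convexity, $\|p'-\xi^*\|^2\le R^2-\rho^2/64$.

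Suppose next that $\|p-\xi^*\|<R/2$. Then $(p,\mu,R/2)$ satisfies (18). If a stage is completed, then $\|p'-\xi^*\|\le3R/4$, so (21) satisfies (18) as well.

*Length of a stage.* The first transport takes $O(\sqrt\kappa)$ iterations. For $k<L$ there are at most $2^{L-k}$ transports with parameter $\beta_k$. Each takes at most $(k+4)(1+\beta_k/s)$ iterations, and $\beta_k/s\le2^{k/2-L}\sqrt\kappa$. The total is $O(2^L+\sqrt\kappa)$. Finally, $2^L\le R^2/\rho^2\le4\sqrt\kappa$. q.e.d.

**Theorem 2.** Assume (H1) and (H2), and let $v$, $V$ and $W\ge M(x^0)-M^*$ be given. For $0<\varepsilon\le\frac12$, the method finds a point with $M(x)-M^*\le\varepsilon W$ within $O(\kappa^{3/4}\ln(1/\varepsilon))$ iterations, whatever the dimension.

**Proof.** It suffices to show that under (17) a phase succeeds within $O(\kappa^{3/4})$ iterations. Put $m:=\kappa^{1/4}$. Every cycle except the last contains a stage. By Lemma 5 it therefore suffices to show that there are $O(m)$ stages.

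Every stage has $m^2\le\rho^2\le R^2\le4m^4$, and abandoning it multiplies $\rho^2$ by more than $1+\gamma^2$. So a cycle whose last stage has radius $\rho$ contains $O(1+\ln(\rho^2/m^2))$ stages.

A cycle in which $D$ becomes empty halves $R$. There are $O(\ln2m)$ such cycles, and together they contain $O(\ln^22m)=O(m)$ stages.

For the $i$-th cycle that ends with (21), put $y_i:=R^2/m^3$ and $u_i:=\rho^2/m^2\ge1$. Since $\mu$ stays in $[0,4]$, (21) gives

$$\sum_iy_i\le2^{18}m.$$

The quantity $(1+R^2/m^3)^{-1}$ lies in $[0,1]$ and never decreases. In the $i$-th of these cycles it grows by at least $u_i/\big(64m(1+y_i)^2\big)$. Hence

$$\sum_i\frac{u_i}{(1+y_i)^2}\le64m.$$

For $u\ge1$ and $y\ge0$ we have $u^{1/3}\le y+4u/(1+y)^2$. Indeed, either $y\ge u^{1/3}$ or $1+y\le2u^{1/3}$. Therefore

$$\sum_i(1+\ln u_i)\le3\sum_iu_i^{1/3}=O(m).\qquad\text{q.e.d.}$$

For $\kappa\ge\kappa_0$ and $\varepsilon\le1/16$, Theorem 1 forces at least $\kappa^{3/4}\ln(1/\varepsilon)/(4C_1)$ iterations. The two bounds thus agree up to an absolute factor.

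## 5. Deletion of auxiliary points

The method need not store its cuts. After each cut, replace $D$ by the larger set

$$\{z\in X\mid\|z-p\|\le R,\ \langle z-c,\,c-p\rangle\ge0,\ \langle z-\hat c,\,\hat c-p\rangle\ge0\},$$

omitting the last constraint during the opening of a cycle. The center is unchanged, (19) and (20) remain valid, and $\xi^*$ is kept if it was in $D$. So the proofs of Section 4 apply as they stand. The doubling procedure stores a bounded number of points at each level of its recursion. Hence the optimal rate is attained with $O(\ln2\kappa)$ stored points, whereas Theorem 1 allows unlimited storage.

**Remark.** If $\varphi(\cdot,y)$ is convex, a single transport can replace a whole phase; this is the argument of [6]. Take $\beta=1$, $\theta=1/(2\sqrt\kappa)$, and the fixed level $1$ in step 2. Convexity gives

$$M(x^+)-1\le(1-\theta)(M(x)-1)+\theta^2\|c^+-c\|^2$$

for consecutive points $x,x^+$. By (19) the last terms add up to at most 1. So under (17) a point with $M\le3$ is reached in $O(\sqrt\kappa)$ iterations. Replacing convexity by quasiconvexity therefore raises the attainable exponent of $\kappa$ from $1/2$ to exactly $3/4$.

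## References

[1] A. Auslender: Two General Methods for Computing Saddle Points with Application for Decomposing Convex Programming Problems. Applied Mathematics and Optimization 13 (1985), 79–95.

[2] A. Ben-Tal, A. Nemirovski: Non-Euclidean Restricted Memory Level Method for Large-Scale Convex Optimization. Mathematical Programming 102 (2005), 407–456.

[3] E. Dekel: An Axiomatic Characterization of Preferences under Uncertainty: Weakening the Independence Axiom. Journal of Economic Theory 40 (1986), 304–318.

[4] S.-M. Grad, F. Lara, R. T. Marcavillaca: Strongly Quasiconvex Functions: What We Know (So Far). arXiv:2410.23055 (2024).

[5] O. Hinder, A. Sidford, N. S. Sohoni: Near-Optimal Methods for Minimizing Star-Convex Functions and Beyond. arXiv:1906.11985 (2019).

[6] G. Lan: Bundle-Level Type Methods Uniformly Optimal for Smooth and Nonsmooth Convex Optimization. Mathematical Programming 149 (2015), 1–45.

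[7] A. S. Nemirovski, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. New York, Wiley, 1983.

[8] Yu. Nesterov: A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$. Soviet Mathematics Doklady 27 (1983), 372–376.

[9] W. Oettli: Decomposition Schemes for Finding Saddle Points of Quasi-Convex-Concave Functions. Report Nr. 77 (1987).

[10] B. T. Polyak: Existence Theorems and Convergence of Minimizing Sequences in Extremum Problems with Restrictions. Soviet Mathematics Doklady 7 (1966), 72–75.

[11] R. T. Rockafellar, R. J.-B. Wets: A Lagrangian Finite Generation Technique for Solving Linear-Quadratic Problems in Stochastic Programming. Mathematical Programming Studies 28 (1986), 63–93.

[12] M. Sion: On General Minimax Theorems. Pacific Journal of Mathematics 8 (1958), 171–176.

[13] F. Stonyakin, A. Tyurin, A. Gasnikov, P. Dvurechensky, A. Agafonov, D. Dvinskikh, M. Alkousa, D. Pasechnyuk, S. Artamonov, V. Piskunova: Inexact Relative Smoothness and Strong Convexity for Optimization and Variational Inequalities by Inexact Model. arXiv:2001.09013 (2020).
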